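\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{notation}{Notation}
\newcommand{\sync}{\mathit{min}_{\mathit{sync}}}

\title{Counting Unsynchronized Edges: A Short Optimality Proof\\ for GPU Stream Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running a neural network on several GPU streams lets independent operators overlap, at the price of synchronizations between the streams. The main theorem of Kwon, Yu, Jeong and Chun on their Nimble system states that one maximum matching gives a stream assignment with the fewest synchronizations among all assignments of maximum logical concurrency. Their proof goes through eight supporting statements, and one of these, a bijection between matchings and assignments, is false as stated. We give a self-contained proof that consists of two short paragraphs and one chain of inequalities. It rests on a single observation: an unsynchronized edge of the minimum equivalent graph joins two consecutive operators of a stream, so these edges form a matching. The theorem is obtained in full, with its original definitions.
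\end{abstract}

\section{Introduction}

Deep learning frameworks describe a neural network as a directed acyclic graph (DAG) of operators. Independent operators can run at the same time if they are placed on different GPU streams, but dependencies between streams must then be enforced by synchronizations. Nimble~\cite{nimble} makes this placement automatically. It deletes the redundant edges of the graph, finds a maximum matching in an associated bipartite graph, and turns the matched edges into streams. Its main theorem~\cite[Theorem 4]{nimble} says that the result separates all independent operators, and that no assignment with this property needs fewer synchronizations.

The original proof, which is the only one we know of, has two drawbacks. First, it is indirect: it classifies all competing assignments and computes the exact cost of each. Second, the classification misses some assignments, including optimal ones, so the proof needs a further step to be complete.

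We avoid both drawbacks by looking at a competitor's \emph{synchronization plan}. The key observation is that the non-redundant edges left out of the plan already form a matching. There are therefore at most as many of them as a maximum matching has edges, and this is the required lower bound. The proof uses only the definitions, and none of the works we cite is needed to check it.

\section{Background}
\label{sec:back}

This section recalls the model and the algorithm of~\cite{nimble}.

\paragraph{Streams and Synchronizations}
Let $G=(V,E)$ be a finite DAG and $S$ a set of $|V|$ streams. Paths are directed. We write $u\prec v$ if $G$ has a path with at least one edge from $u$ to $v$; this is a strict partial order. A \emph{stream assignment} is a map $f:V\to S$.

\begin{definition}\normalfont
An assignment has \textbf{maximum logical concurrency} if any two distinct nodes on the same stream are joined by a path. Equivalently, $\prec$ orders the nodes of each stream linearly. The \emph{next} node on a stream refers to this order.
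\end{definition}

\begin{definition}\label{def:safe}\normalfont
A \textbf{synchronization plan} is a set $\Lambda\subseteq E$. It is \textbf{safe} for $f$ if, whenever $(u,v)\in E$ and $f(u)\ne f(v)$, some path of $G$ from $u$ to $v$ contains an edge of $\Lambda$.
\end{definition}

\begin{notation}\normalfont
$\sync(G,f)$ is the smallest size of a plan that is safe for $f$. The minimum exists because $E$ is safe.
\end{notation}

\paragraph{Algorithm Description}
Nimble's algorithm can be stated in three steps.
\begin{enumerate}[label=\textbf{Step \arabic*},leftmargin=50pt,itemsep=1pt]
\item Compute the \emph{minimum equivalent graph} (MEG) $G'=(V,E')$, where $E'\subseteq E$ is a smallest set of edges that defines the same relation $\prec$.
\item Let $B$ be the bipartite graph with nodes $x_v,y_v$ for each $v\in V$ and an edge $(x_u,y_v)$ for each $(u,v)\in E'$. Compute a maximum matching $M$ of $B$.
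\item Output the assignment $\Phi(M)$ defined below.
\end{enumerate}
We write the edge $(x_u,y_v)$ simply as $(u,v)$. A \emph{matching} is then a set $m\subseteq E'$ in which no two edges have the same tail and no two have the same head. The assignment $\Phi(m)$ gives a separate stream to each connected component of $(V,m)$, ignoring directions. These components are the sets produced by merging the two ends of every matched edge, as in~\cite[Algorithm 1]{nimble}.

\section{Motivation}
\label{sec:motiv}

We now describe the two drawbacks of the argument in~\cite[Appendix A]{nimble}.

\paragraph{Exact Costs Are More Than Is Needed}
That argument first transfers the problem from $G$ to $G'$. It then asserts that $\Phi$ is a bijection from matchings to assignments of maximum logical concurrency, up to renaming streams. Finally, it computes the cost of every such assignment by summing over incoming edges, and expresses the sum in terms of $|m|$ through a second bijection. Optimality calls for less: one plan for $\Phi(M)$, and a lower bound on the size of every competing plan.

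\paragraph{Matchings Do Not Describe All Assignments}
Contrary to~\cite[Theorem 2]{nimble}, $\Phi$ is not surjective. The path $a\to b\to c$ has four matchings, while all five partitions of its nodes have maximum logical concurrency. The partition $\{a,c\},\{b\}$ is missed.

Optimal assignments can be missed too. For the graph with edges $(a,c),(b,c),(c,d),(c,e)$, the algorithm uses two synchronizations. So do the streams $\{a,c,d\},\{b,e\}$, which come from no matching because $b$ and $e$ are not adjacent.

The original proof applies $\Phi^{-1}$ to an arbitrary competitor $g$, and so has a gap. One could close it by also proving that $g$ has the same cost as some $\Phi(m)$. In the proof below the question does not arise.

\section{Proof Design}
\label{sec:design}

We pass between matchings and plans by taking complements in $E'$. Theorem~\ref{thm:upper} goes from a matching to a plan, and Theorem~\ref{thm:lower} goes from a plan to a matching. Each is proved in one paragraph in Appendix~\ref{sec:proof}. Theorem~\ref{thm:main} is the main theorem of~\cite{nimble}, together with the optimal value.

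\begin{theorem}\label{thm:upper}
For every matching $m$, the assignment $\Phi(m)$ has maximum logical concurrency, and the plan $E'\setminus m$ is safe for it.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $g$ have maximum logical concurrency, and let $\Lambda$ be safe for $g$. Then every edge of $E'\setminus\Lambda$ leads from a node to the next node on its stream. In particular, $E'\setminus\Lambda$ is a matching.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $M$ be any maximum matching of $B$. Then $\Phi(M)$ has maximum logical concurrency, and every assignment $g$ with maximum logical concurrency satisfies
\[
\sync(G,g)\;\ge\;\sync(G,\Phi(M))\;=\;|E'|-|M|.
\]
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Concurrency is part of Theorem~\ref{thm:upper}. If $\Lambda$ is a smallest safe plan for $g$, then
\[
\sync(G,g)=|\Lambda|
\;\ge\;|E'|-|E'\setminus\Lambda|
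\;\overset{\text{Thm.~\ref{thm:lower}}}{\ge}\;|E'|-|M|
\;\overset{\text{Thm.~\ref{thm:upper}}}{\ge}\;\sync(G,\Phi(M)).
\]
Taking $g=\Phi(M)$ shows that the last inequality is an equality.
\end{proof}

\section{Evaluation}

We compare the two proofs in size and in scope. Nothing in this section is used to prove Theorem~\ref{thm:main}.

\subsection{Size of the Proof}

Table~\ref{tab:compare} accounts for all eight supporting statements of the original proof. The main saving comes from using one fact twice: no node lies strictly between the ends of an edge of $E'$. For an unsynchronized edge, this fact first forces both ends onto one stream and then makes them consecutive there. The second use settles the tail and head conditions of a matching at once. No induction, case analysis or bijection is left.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.2\linewidth}p{0.38\linewidth}p{0.34\linewidth}@{}}
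\toprule
\textbf{Statement in~\cite{nimble}} & \textbf{Work done there} & \textbf{In this paper}\\
\midrule
Lemma 1 & An MEG edge is the only path between its ends & Reproved within Appendix~\ref{sec:lower}\\[3pt]
Lemma 2, Theorems 1-1 and 1-2 & Two-way transfer between $G$ and $G'$, with an iterated descent & One path of $G'$ is inspected; costs stay on $G$\\[3pt]
Theorem 2 & $\Phi$ gives concurrency, is injective, and is claimed to be surjective & Only concurrency is needed\\[3pt]
Lemmas 3 and 4 & Exact costs, through a node set $Q(f)$, a parent map $R_f$ and a degree sum & Replaced by the order within a stream\\[3pt]
Theorem 3 & A bijection $\Psi_m$ from $Q(\Phi(m))$ to $m$ & Not needed\\
\bottomrule
\end{tabular}
\caption{The supporting statements of the original proof and what becomes of them.}
\label{tab:compare}
\end{table}

\subsection{Scope of the Result}

Theorem~\ref{thm:main} covers every finite DAG and every maximum matching. The competitor may lie outside the image of $\Phi$, and its plan may use edges outside $E'$.

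The cost formula for an arbitrary matching $m$~\cite[Theorem 3]{nimble} also follows. The consecutive pairs on the streams of $\Phi(m)$ are exactly the edges of $m$. By Theorem~\ref{thm:lower}, every safe plan for $\Phi(m)$ therefore contains $E'\setminus m$, and this set is itself safe by Theorem~\ref{thm:upper}. Hence $\sync(G,\Phi(m))=|E'|-|m|$. The same holds on $G'$, which is its own MEG.

\section{Related Works}

Removing redundant synchronizations is a long-studied problem in multiprocessor scheduling~\cite{shaffer,chao,bsl}. For example, Chao and Harper~\cite{chao} use transitive reduction to remove dependencies before scheduling and synchronizations after it. In Nimble's problem, the assignment itself is chosen to minimize their number. The later Opara system~\cite{opara} allocates streams by a faster greedy heuristic.

The ingredients of our proof have three sources. First, the algorithm, the model and the optimality statement are due to Kwon et al.~\cite{nimble}. Their proof also uses the uniqueness of the path along an MEG edge, shows that a node has at most one MEG parent on its own stream, and considers the same-stream edges of $E'$. Second, the fact that the MEG of a DAG consists of the pairs with no node between them is classical; see Aho, Garey and Ullman~\cite{agu}. Third, reading a matching as a family of chains, and consecutive elements of chains as a matching, is the device in Fulkerson's proof of Dilworth's theorem~\cite{fulkerson}. Its version for disjoint paths in a DAG is standard~\cite{boesch}. Our contribution is to apply that device directly to the complement of a safe plan, which removes the need to classify assignments.

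\section{Conclusion}

The complement in $E'$ of a matching is a safe plan for an assignment of maximum logical concurrency, and the complement in $E'$ of any such plan is a matching. These two facts prove that Nimble's stream assignment is optimal. They also show that the theorem is unaffected by the failure of the bijection used in its original proof.

\section*{Broader Impact}

This paper changes no algorithm. It makes an existing guarantee easier to verify and to teach.

\appendix
\section{Proofs on Matchings and Synchronization Plans}
\label{sec:proof}

Both proofs use only the definitions of Section~\ref{sec:back}.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The graph $(V,m)$ is acyclic and has all in-degrees and out-degrees at most one, so its components are directed paths, possibly single nodes. Hence $\Phi(m)$ has maximum logical concurrency. If $(u,v)\in E$ has its ends on different streams, take a path from $u$ to $v$ in $G'$. This path joins different components of $(V,m)$, so it contains an edge of $E'\setminus m$.
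\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

\begin{proof}
Let $(u,v)\in E'\setminus\Lambda$. No node $w$ satisfies $u\prec w\prec v$: otherwise $G'$ would have paths from $u$ to $w$ and from $w$ to $v$, both avoiding $(u,v)$ by acyclicity, and this edge could be deleted from $E'$ without changing $\prec$. So the edge is the only path from $u$ to $v$ in $G$, and since it is not in $\Lambda$, safety forces $g(u)=g(v)$. This stream is linearly ordered by $\prec$ and has no node between $u$ and $v$, so $v$ is the next node after $u$. Thus either end of an edge of $E'\setminus\Lambda$ determines the other, which means that $E'\setminus\Lambda$ is a matching.
\end{proof}

\end{document}
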